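# Optimal Approximation of Mixed Popularity on the Roommate Diversity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the roommate diversity problem, $n$ agents, each red or blue, are divided into rooms of equal size, and an agent judges a room only by its fraction of red agents. A lottery over such partitions is popular if no partition beats it in expectation in a majority vote. Ge and Itoh showed that a popular lottery always exists, but cannot be found in polynomial time unless P = NP.

We determine how close to popularity a polynomial-time algorithm can get. Call a lottery $\delta$-popular if no partition beats it by an expected margin of more than $\delta n$ votes. For every fixed $\varepsilon>0$, with the room size part of the input, we give deterministic polynomial-time algorithms that compute

- a $(1/e+\varepsilon)$-popular lottery for arbitrary preferences;
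- a $(1-2/e+\varepsilon)$-popular lottery for strict preferences;
- an $\varepsilon$-popular lottery for single-peaked preferences.

The constants $1/e$ and $1-2/e$ are optimal unless P = NP, the former already for dichotomous preferences. Lotteries are necessary: there are games with strict single-peaked preferences in which every partition is beaten by $(1-o(1))n$ votes.

## 1 Introduction

Boehmer and Elkind [2] introduced the roommate diversity problem to model the formation of equal-sized groups, such as project teams or dinner tables, whose members care only about the mix of two types of people. They showed that many stability questions are hard in general, but fixed-parameter tractable in the room size.

Ge and Itoh [13] studied popularity in this model. An outcome is popular if it loses no majority vote against another outcome. They proved that popular outcomes exist for rooms of size two, may fail to exist for rooms of size three, and that deciding existence is co-NP-hard. The usual remedy is a popular *mixed* outcome, known in social choice as a maximal lottery [11]. It always exists, and for matchings it can be computed efficiently [3, 15]. Ge and Itoh showed that computing one is NP-hard in the roommate diversity problem, even for dichotomous preferences. Later work classified the existence problems for popular and strongly popular partitions in other hedonic games [4, 14].

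The hardness proof of Ge and Itoh turns on the vote of a single agent. It leaves open whether one can compute a lottery that no challenger defeats by a noticeable margin. We answer this question, using McCutchen's unpopularity margin [17] as the measure. We know of no earlier approximation guarantee, or hardness result with a linear gap, for popularity in this model.

### 1.1 Our results

The table gives the infimum of all $\delta$ for which a $\delta$-popular mixed outcome can be computed in polynomial time, assuming P ≠ NP. The third column gives the corresponding expected share $(1+\delta)/2$ of the vote for the best challenger. Indifferent agents count half for each side, and the challenger is chosen before the lottery is drawn.

| Preferences | Threshold $\delta$ | Challenger's share | Theorems |
|---|---|---|---|
| arbitrary, or dichotomous | $1/e$ | $\approx 68.4\%$ | 7, 14 |
| strict | $1-2/e$ | $1-1/e\approx 63.2\%$ | 7, 14 |
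| single-peaked | $0$ | $50\%$ | 11 |

For strict preferences, a lottery that withstands a 64% supermajority can therefore be found in polynomial time, while finding one that withstands 63% is NP-hard. The same constant appears, for a different reason, in the 64%-majority rule of Caplin and Nalebuff [5].

Our algorithms come within any fixed $\varepsilon>0$ of the threshold, and the degree of their running time depends on $\varepsilon$. Theorem 3 shows that no $\delta<1$ can be guaranteed without lotteries. We also give an additive approximation scheme for welfare under single-peaked utilities in $[0,1]$ (Theorem 10).

Several ingredients come from earlier work.

- We answer a challenger's lottery by rounding that same lottery, as Cheng, Jiang, Munagala and Wang [6] do for stable committee lotteries. The answers are combined by no-regret learning [12].
- Our lower bounds use Feige's set system [9], analysed as in work on concave coverage [1, 8]. The threshold $1/e$ is the familiar coverage constant. The strict threshold needs a separate argument, since a $(1-1/e)$-approximate best response guarantees only the margin $n/e$.
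- The closest algorithm for single-peaked preferences is an exact one for interval approvals in anonymous hedonic games [7]. Our scheme uses different tools, including a shifting step in the spirit of linear grouping [10].

## 2 Preliminaries

### 2.1 Roommate Diversity Problem

Write $[t]=\{1,\dots,t\}$. A *roommate diversity game* $G=(R,B,s,(\succsim_a)_{a\in N})$ has red agents $R$, blue agents $B$ and room size $s$, where $N=R\cup B$ and $n=|N|=ks$. We identify the fraction $j/s$ of red agents with the integer $j\in J=\{0,\dots,s\}$. Each $\succsim_a$ is a weak order on $J$.

A preference is *strict* if it has no ties, and *dichotomous* if it has at most two indifference classes, the approved and the disapproved fractions. It is *single-peaked* if there is a peak $\hat\jmath_a$ such that $i\succsim_a j$ whenever $\hat\jmath_a\le i\le j$ or $j\le i\le\hat\jmath_a$. Single-peaked preferences may have ties.

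An *outcome* $\pi$ partitions $N$ into $k$ rooms of size $s$. The fraction of the room of agent $a$ is denoted by $\theta_\pi(a)$. A room of fraction $j$ has $\kappa_R(j)=j$ red seats and $\kappa_B(j)=s-j$ blue seats. The letter $c$ ranges over the colours $R$ and $B$.

### 2.2 Popularity

Let $\operatorname{vote}_a(i,j)$ be $1$, $0$ or $-1$ according as $i\succ_a j$, $i\sim_a j$ or $j\succ_a i$. Put

$$Y=\Big\{y\in\mathbb R_{\ge0}^{N\times J}:\ \sum_j y_{aj}=1\text{ for all }a\Big\}.$$

We regard an outcome $\pi$ as the point of $Y$ with $\pi_{aj}=1$ for $j=\theta_\pi(a)$. A *mixed outcome* is a probability distribution over outcomes, and we regard it as its mean. Algorithms output it as a list of outcomes with probabilities. The *popularity margin* of $y,z\in Y$ is

$$\phi(y,z)=\sum_a\sum_{i,j}y_{ai}z_{aj}\operatorname{vote}_a(i,j)=-\phi(z,y).$$

A mixed outcome $p$ is *$\delta$-popular* if $\phi(\pi,p)\le\delta n$ for every outcome $\pi$. By linearity, the same bound then holds for mixed challengers. The case $\delta=0$ is mixed popularity.

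A point $y\in Y$ induces the utilities

$$u^y_{aj}=\sum_i y_{ai}\,\frac{1+\operatorname{vote}_a(j,i)}2\in[0,1].$$

If $j\succsim_a j'$, then $u^y_{aj}\ge u^y_{aj'}$. Moreover,

$$\sum_j y_{aj}u^y_{aj}=\tfrac12\quad\text{for all }a,\qquad \phi(y,z)=n-2\,u^y\cdot z\quad\text{for all }z\in Y. \tag{1}$$

### 2.3 Seatings

A *room vector* $x\in\mathbb R_{\ge0}^J$ specifies a possibly fractional number of rooms of each fraction. It is *admissible* if $\sum_j\kappa_c(j)x_j\le|c|$ for both colours. A *seating* for $x$ is a vector $z\in\mathbb R_{\ge 0}^{N\times J}$ with

$$\sum_j z_{aj}\le1\quad\text{for all }a,\qquad \sum_{a\in c}z_{aj}\le\kappa_c(j)x_j\quad\text{for all }c,j.$$

For rational $u\in[0,1]^{N\times J}$, let $\operatorname{val}_u(x)$ be the maximum of $u\cdot z$ over all seatings for $x$.

**Lemma 1.**

1. *Given an integral admissible $x$, we can compute in polynomial time an outcome $\pi$ with $u\cdot\pi\ge\operatorname{val}_u(x)$.*
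2. *If $0\le x'\le x$, then $\operatorname{val}_u(x')\ge\operatorname{val}_u(x)-s\|x-x'\|_1$.*
3. *If $k$ is bounded by a constant, an outcome maximising $u\cdot\pi$ can be computed in polynomial time.*

*Proof.* For the first part, solve the transportation problem to obtain an integral optimal seating. By admissibility, all vacant seats can be filled with unseated agents of the right colour. The number of agents still left is a multiple of $s$, and we group them arbitrarily. Since $u\ge0$, these steps do not decrease the value.

For the second part, multiply $z_{aj}$ by $x'_j/x_j$ whenever $x_j>0$. This removes mass at most $s(x_j-x'_j)$ from fraction $j$.

For the third part, apply the first part to every admissible integral vector with $k$ rooms. There are at most $(s+1)^k$ of them. ∎

### 2.4 Label Cover Problem

A Label Cover instance consists of a bipartite graph $(V,W,E)$ that is regular on each side, and a map $P_{vw}:\Sigma\to\Lambda$ for every edge $vw$. A labelling assigns $\sigma_v\in\Sigma$ to each $v\in V$ and $\alpha_w\in\Lambda$ to each $w\in W$. It satisfies the edge $vw$ if $P_{vw}(\sigma_v)=\alpha_w$. We use the following standard consequence of the PCP theorem and parallel repetition.

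**Theorem 2** ([9, 18]). *For every $\gamma>0$ there are finite alphabets $\Sigma,\Lambda$ for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies at most $\gamma|E|$ edges.*

By taking disjoint copies, we may assume that $|V|$ exceeds any given constant.

## 3 Pure Outcomes

In this section we show that outcomes without randomisation offer no guarantee, regardless of running time.

**Theorem 3.** *For every $k\ge2$ there is a game with $k$ rooms and identical, strict, single-peaked preferences in which every outcome $\pi$ admits an outcome $\pi'$ with $\phi(\pi',\pi)\ge(1-4/k)n$.*

*Proof.* Let $s=k^2$ and $|R|=k(k-1)$, and let all agents strictly prefer larger fractions. In any outcome, some room contains at least $k-1$ red agents. Every room contains a blue agent, since $|R|<s$. Swap $k-1$ red agents of the former room with one blue agent from each other room. The $(k-1)(s-1)$ agents who stay in the other rooms are better off. The margin is therefore at least $2(k-1)(s-1)-n\ge n-4s$. ∎

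## 4 Weak and Strict Preferences

In this section we prove the upper bounds $1/e$ and $1-2/e$. We first reduce the task to answering one fractional challenger, and then construct the answer by rounding.

### 4.1 Fractional Challengers

For $y\in Y$, put $x_j=\frac1s\sum_a y_{aj}$. Let $Q$ be the polytope of all $y\in Y$ such that

$$\sum_{a\in c}y_{aj}=\kappa_c(j)x_j\quad\text{and}\quad y_{aj}\le x_j\qquad\text{for all }a,c,j. \tag{2}$$

Every outcome lies in $Q$. For $y\in Q$ we have $\sum_jx_j=k$ and $\sum_j\kappa_c(j)x_j=|c|$.

**Lemma 4.** *Fix $\delta\ge0$, a rational $\varepsilon\in(0,1]$ and a class of games. Suppose that a polynomial-time procedure, given a game in the class and a rational $y\in Q$, does one of the following:*

- *it returns an outcome $\pi$ with $\phi(y,\pi)\le\delta n$;*
- *it correctly reports that $\phi(y,\pi)\ge\varepsilon n$ for every outcome $\pi$.*

*Then a $(\delta+\varepsilon)$-popular mixed outcome can be computed in polynomial time for games in the class.*

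*Proof.* We use the regret bound for following the regularised leader [19, Theorem 2.11]. Let $g_1,\dots,g_T$ be any vectors, let $\eta>0$, and let $y_t$ maximise $\eta\sum_{\tau<t}g_\tau\cdot y-\frac12\|y\|_2^2$ over $Q$. Then every $z\in Q$ satisfies

$$\sum_{t=1}^T g_t\cdot(z-y_t)\le\frac{\|z\|_2^2}{2\eta}+\eta\sum_{t=1}^T\|g_t\|_2^2. \tag{3}$$

Set $\eta=\varepsilon/(8(s+1))$ and $T=\lfloor4/(\eta\varepsilon)\rfloor+1$. In round $t$, run the procedure on $y_t$. If it returns an outcome $\pi_t$, call the round *answered* and put $f_t(z)=\phi(z,\pi_t)$. Otherwise put $f_t(z)=\phi(y_t,z)$.

In both cases $f_t$ is linear with coefficients in $[-1,1]$. Obtain $g_t$ by rounding these coefficients towards zero to multiples of $\varepsilon/8$. Each $y_t$ is then the solution of a convex quadratic program of polynomial encoding length, so it can be computed exactly in polynomial time [16].

Fix an outcome $\pi$. We have $\|\pi\|_2^2=n$ and $\|g_t\|_2^2\le n(s+1)$, so for $z=\pi$ the right side of (3) is less than $\varepsilon nT/4$. Since $\|\pi-y_t\|_1\le2n$, the rounding changes each term by at most $\varepsilon n/4$. Hence

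$$\sum_{t=1}^T\big(f_t(\pi)-f_t(y_t)\big)<\varepsilon nT.$$

An unanswered round contributes $\phi(y_t,\pi)\ge\varepsilon n$ to this sum. An answered round contributes at least $\phi(\pi,\pi_t)-\delta n$. The set $\mathcal A$ of answered rounds therefore satisfies

$$\sum_{t\in\mathcal A}\phi(\pi,\pi_t)<(\delta+\varepsilon)n|\mathcal A|.$$

The strict inequality shows that $\mathcal A\ne\emptyset$. We output the uniform distribution on $(\pi_t)_{t\in\mathcal A}$. ∎

### 4.2 Rounding

Fix $y\in Q$ with room vector $x$, and write $u=u^y$. Let $\delta^*=1-2/e$ if the preferences are strict, and let $\delta^*=1/e$ otherwise.

Choose independent random variables $X_j\in\{\lfloor x_j\rfloor,\lfloor x_j\rfloor+1\}$ with mean $x_j$. For each agent, refine $\succsim_a$ to a linear order $>_a$. Define

$$o_{aj}=\min\Big\{1,\frac{y_{aj}X_j}{x_j}\Big\},\qquad z_{aj}(X)=o_{aj}\prod_{i>_aj}(1-o_{ai}),$$

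with $o_{aj}=0$ if $x_j=0$. One may think of agent $a$ as being offered each fraction $j$ with probability $o_{aj}$ and accepting the best offer.

The vector $z(X)$ is a seating for $X$. Indeed, $\sum_jz_{aj}=1-\prod_j(1-o_{aj})\le1$, and (2) gives $\sum_{a\in c}z_{aj}\le\sum_{a\in c}o_{aj}\le\kappa_c(j)X_j$.

**Lemma 5.** *We have $\mathbb E[u\cdot z(X)]\ge(1-\delta^*)n/2$.*

*Proof.* Fix an agent and omit its index. Put $q_j=\mathbb E[o_j]$. We first show that

$$q_j\ge y_j-y_j^2/4. \tag{4}$$

If $x_j<1$, then $X_j\le1$ and $y_j\le x_j$. The truncation at $1$ has no effect, so $q_j=y_j$. Otherwise write $x_j=m+f$ with an integer $m\ge1$ and $0\le f<1$. Truncation can occur only when $X_j=m+1$. Using $\frac{m+1}{m+f}\le\frac2{1+f}$ and $\frac{2f}{1+f}\le\sqrt f$, we get

$$y_j-q_j=f\max\Big\{0,\ y_j\frac{m+1}{m+f}-1\Big\}\le\max\{0,\ y_j\sqrt f-f\}\le y_j^2/4.$$

This proves (4). In particular, $1-q_j\le(1-y_j/2)^2\le e^{-y_j}$.

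Renumber the fractions $1,\dots,s+1$ from best to worst. Put

$$F_i=\sum_{l\le i}y_l,\qquad \Pi_i=\prod_{l\le i}(1-q_l)\le e^{-F_i}.$$

By independence, $\mathbb E[z_i]=q_i\Pi_{i-1}$ and $\sum_{l\le i}\mathbb E[z_l]=1-\Pi_i$. It remains to bound the agent's contribution $U=\sum_iu_i\,\mathbb E[z_i]$.

*Case 1: arbitrary preferences.* Put $u_{s+2}=0$. The sequence $(u_i)$ is nonincreasing, and $1-e^{-F}\ge(1-1/e)F$ for $F\in[0,1]$. Summation by parts and (1) give

$$U=\sum_i(u_i-u_{i+1})(1-\Pi_i)\ge\Big(1-\frac1e\Big)\sum_i(u_i-u_{i+1})F_i=\frac{1-1/e}{2}.$$

*Case 2: strict preferences.* Here $u_j=y_j/2+\sum_{i>j}y_i$. Exchanging the order of summation gives

$$U=\sum_iy_i\Big(1-\Pi_{i-1}+\frac{q_i\Pi_{i-1}}2\Big)=1-\sum_i\Pi_{i-1}\,y_i\Big(1-\frac{q_i}2\Big).$$

By (4) and $0\le y_i\le1$,

$$y_i\Big(1-\frac{q_i}2\Big)\le y_i-\frac{y_i^2}2+\frac{y_i^3}8\le y_i-\frac{y_i^2}2+\frac{y_i^3}6-\frac{y_i^4}{24}\le1-e^{-y_i}.$$

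Therefore $U\ge1-\sum_i(e^{-F_{i-1}}-e^{-F_i})=1/e$.

In both cases $U\ge(1-\delta^*)/2$. Summing over the agents completes the proof. ∎

The vector $X$ need not be admissible. We now repair it and remove the randomness.

**Lemma 6.** *Given a rational $y\in Q$, we can compute in deterministic polynomial time an outcome $\pi$ with $\phi(y,\pi)\le(\delta^*+18/\sqrt k)n$.*

*Proof.* Let

$$\Delta(X)=\Big\lceil\max_t\Big|\sum_{j\le t}(X_j-x_j)\Big|\Big\rceil.$$

We have $\sum_j\operatorname{Var}X_j\le\sum_jx_j=k$. Doob's $L^2$ maximal inequality gives $\mathbb E[\Delta]\le2\sqrt k+1\le3\sqrt k$.

Delete from $X$ the $2\Delta$ rooms of largest fraction and then the $\Delta$ rooms of smallest fraction, stopping if no room is left. Before the deletion, each suffix sum of $X$ exceeds that of $x$ by at most $2\Delta$, and each prefix sum by at most $\Delta$. The resulting vector $X'$ thus satisfies

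$$\sum_{j\ge t}X'_j\le\sum_{j\ge t}x_j\quad\text{and}\quad\sum_{j\le t}X'_j\le\sum_{j\le t}x_j\qquad\text{for all }t.$$

Summing the first inequality over $t=1,\dots,s$ shows that $X'$ has at most $|R|$ red seats. Summing the second over $t=0,\dots,s-1$ shows that it has at most $|B|$ blue seats. So $X'$ is admissible, and Lemma 1 yields an outcome $\pi$ with

$$u\cdot\pi\ge\Psi(X):=u\cdot z(X)-3s\Delta(X).$$

By Lemma 5, $\mathbb E[\Psi]\ge(1-\delta^*)n/2-9n/\sqrt k$.

We find a value of $X$ with $\Psi(X)\ge\mathbb E[\Psi]$ by the method of conditional expectations. With some coordinates fixed, the expectation of $u\cdot z(X)$ is obtained by replacing each remaining $o_{aj}$ by its mean. Also $0\le\Delta\le s+1$, and for each integer $d$ the conditional probability of $\Delta\le d$ can be computed by dynamic programming over $t$ and the integer $\sum_{j\le t}X_j$. Thus all required expectations are computable in polynomial time. The claim follows from (1). ∎

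**Theorem 7.** *For every fixed $\varepsilon>0$, a $(1/e+\varepsilon)$-popular mixed outcome of a roommate diversity game can be computed in deterministic polynomial time. For strict preferences, the same holds with $1-2/e$ in place of $1/e$.*

*Proof.* We may take $\varepsilon\le1$ rational. If $k\ge(18/\varepsilon)^2$, Lemma 6 provides the procedure of Lemma 4 with $\delta=\delta^*+\varepsilon$. Otherwise Lemma 1 and (1) let us find an outcome $\pi$ minimising $\phi(y,\pi)$. We return it if $\phi(y,\pi)\le\varepsilon n$, and make the report if not. In either case, Lemma 4 gives a $(\delta^*+2\varepsilon)$-popular mixed outcome. Replace $\varepsilon$ by $\varepsilon/2$. ∎

## 5 Single-Peaked Preferences

In this section we show that the threshold is zero for single-peaked preferences. The main step is to maximise welfare up to a small additive error.

Let $u\in[0,1]^{N\times J}$ be rational and *single-peaked*, meaning that $u_{aj}$ is nondecreasing in $j$ up to $\hat\jmath_a$ and nonincreasing afterwards. Put $\mathrm{OPT}=\max_\pi u\cdot\pi$. For $T\subseteq J$, write $u_a(T)=\min_{j\in T}u_{aj}$.

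### 5.1 Partitions of the Fractions

Fix an integer $L\ge2$. The function

$$\Gamma(j)=\sum_a\sum_{i<j}|u_{a,i+1}-u_{ai}|$$

is nondecreasing, and by single-peakedness it takes values in $[0,2n]$. For $t\ge0$, put $\lambda_t=sL^{2t-1}$. Let $\mathcal P_t$ partition $J$ into intervals according to the value of $\lfloor\Gamma(j)/\lambda_t\rfloor$. Then $\mathcal P_t$ refines $\mathcal P_{t+1}$, and each part of $\mathcal P_t$ contains at most $L^{2t}$ parts of $\mathcal P_0$. Furthermore,

$$|\mathcal P_t|\le\frac{2n}{\lambda_t}+1,\qquad \sum_a\Big(\max_{j\in T}u_{aj}-u_a(T)\Big)\le\lambda_t\quad\text{for all }T\in\mathcal P_t. \tag{5}$$

The algorithm tries every $t\in\{0,2,\dots,2L-2\}$. For a given $t$, we call the parts of $\mathcal P_0$, $\mathcal P_t$, $\mathcal P_{t+1}$ and $\mathcal P_{t+2}$ *atoms*, *blocks*, *cells* and *windows*, respectively. For a block $\beta$, let $N_\beta$ be the set of agents whose peak lies in $\beta$.

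### 5.2 Linear Program

A *layout* of a block specifies a pair $(\rho_R(A),\rho_B(A))$ for each of its atoms $A$. This pair must be the numbers of red and blue seats in some collection of at most $k$ rooms with fractions in $A$. A collection of $\ell$ such rooms can have any number of red seats from $\ell\min A$ to $\ell\max A$. We can therefore list all layouts together with rooms realising them. A block has at most $(n+1)^{2L^{2t}}$ layouts.

A *plan* for $\beta$ consists of a layout and nonnegative numbers $z_{aA}$ and $z'_{aC}$, where $a\in N_\beta$, $A$ is an atom of $\beta$, and $C$ is any cell. These numbers must satisfy

$$\sum_Az_{aA}+\sum_Cz'_{aC}\le1\quad\text{for all }a,\qquad\sum_{a\in N_\beta\cap c}z_{aA}\le\rho_c(A)\quad\text{for all }A,c.$$

Thus an agent may request a particular atom only in the block of its peak, but may request any cell. The *value* of the plan is

$$\sum_{a,A}z_{aA}\,u_a(A)+\sum_{a,C}z'_{aC}\,u_a(C).$$

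Its *net demand* for seats of colour $c$ in cell $C$ is

$$\sum_{a\in N_\beta\cap c}z'_{aC}+\sum_{A\subseteq\beta\cap C}\Big(\sum_{a\in N_\beta\cap c}z_{aA}-\rho_c(A)\Big).$$

The program $\mathrm{LP}_t$ chooses a probability distribution over plans for each block. It maximises the expected total value subject to the following constraints.

- (i) For every cell and colour, the expected total net demand is at most $0$.
- (ii) For every colour $c$, the expected total number of seats of colour $c$ is at most $|c|$.

For a fixed layout, the plans form a polytope on which value and net demand are affine. Hence one plan per layout suffices. Take as variables the probability of each layout and its products with the numbers $z_{aA}$ and $z'_{aC}$. This expresses $\mathrm{LP}_t$ as a feasible linear program whose size is polynomial for fixed $L$.

**Lemma 8.** *For some $t\in\{0,2,\dots,2L-2\}$, the value of $\mathrm{LP}_t$ is at least $\mathrm{OPT}-19n/L$.*

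*Proof.* Let $\pi$ be an optimal outcome. Call $a$ *near* if $\theta_\pi(a)$ and $\hat\jmath_a$ lie in the same block, *far* if they lie in different windows, and *intermediate* otherwise. Since the partitions are nested, an agent is intermediate for at most one of the $L$ choices of $t$. Choose $t$ with at most $n/L$ intermediate agents.

We keep the rooms of $\pi$, which determine one layout per block, and reassign their seats.

*Intermediate agents* are left unseated. This loses at most $n/L$.

*Near agents* keep their seats and request the corresponding atoms. By (5), this loses at most $\lambda_0=s/L$ per room, and at most $n/L$ in total.

*Far agents* are grouped by their colour, the window of their room, and the side of that window on which their peak lies. If far agents exist, there are at least two windows, so $\lambda_{t+2}\le2n$. By (5), there are then at most $16n/\lambda_{t+2}$ groups. Let $D$ be the integer $L\lambda_{t+1}=\lambda_{t+2}/L$.

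Consider a group whose peaks lie to the left of its window; the other case is symmetric. List its members $a_1,a_2,\dots$ in nondecreasing order of $\theta_\pi$. Leave the first $D$ members unseated, or all of them if there are fewer. Over all groups, this loses at most $16n/L$. For $l>D$, agent $a_l$ takes the former seat of $a_{l-D}$ and requests the cell $C$ containing it. There are two cases.

1. Suppose that $\theta_\pi(a_l)\notin C$. Then all of $C$ lies between the peak of $a_l$ and $\theta_\pi(a_l)$. By single-peakedness, nothing is lost.
2. Suppose that $\theta_\pi(a_l)\in C$. Then $\pi$ places all of $a_{l-D},\dots,a_l$ in $C$, so this case arises for at most $n/D$ cells. By (5), the loss in each such cell is at most $\lambda_{t+1}=D/L$. The total loss is at most $n/L$.

Each seat now holds at most one agent, of the correct colour. The requests therefore define one plan per block, and these plans satisfy (i) and (ii). The losses add up to at most $19n/L$. ∎

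### 5.3 Rounding

**Lemma 9.** *Suppose that $k\ge12L^{4L+1}$. For fixed $L$ and each $t\le 2L-2$, we can compute in polynomial time an outcome $\pi$ such that $u\cdot\pi$ is at least the value of $\mathrm{LP}_t$ minus $11n/L$.*

*Proof.* Solve $\mathrm{LP}_t$ and fix the plans in its support. Optimise again over their probabilities alone, and take a basic optimal solution. Apart from nonnegativity, this program has one equation per block and $2|\mathcal P_{t+1}|+2$ further constraints. Every block uses at least one plan. Hence at most

$$2|\mathcal P_{t+1}|+2\le4n/\lambda_{t+1}+4$$

blocks use more than one plan. Call these blocks *split*.

We define a room vector $x$. On a block that is not split, take integral rooms realising its layout. On a split block, first take the expectation of the room vectors realising its layouts. If this is nonzero, it has an average fraction $\bar\jmath$. Replace it by the vector supported on $\lfloor\bar\jmath\rfloor$ and $\lceil\bar\jmath\rceil$ with the same numbers of red and blue seats. Both fractions belong to the block. By (ii), $x$ is admissible.

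We next turn the expected requests into a seating for $x$.

- In a block that is not split, distribute the requests for each atom over the seats of the right colour in that atom.
- In a split block, distribute the requests for its atoms over the seats of the right colour anywhere in the block. There is enough capacity, since every plan has enough.
- Distribute the requests for each cell over the capacity remaining in that cell. This is possible by (i).

Only the second step can give less utility than the program claims. By (5), it loses at most $\lambda_t$ per split block.

Finally, round $x$ down coordinatewise and apply Lemma 1. This loses at most $2s$ per split block. Since $\lambda_{t+1}=L^2\lambda_t\ge sL$ and $\lambda_t\le sL^{4L}$, the total loss is at most

$$\Big(\frac{4n}{\lambda_{t+1}}+4\Big)(\lambda_t+2s)\le\frac{4n}{L^2}+\frac{8n}L+12sL^{4L}\le\frac{11n}L.\qquad∎$$

**Theorem 10.** *For every fixed $\varepsilon>0$, given rational single-peaked utilities in $[0,1]$, we can compute in polynomial time an outcome $\pi$ with $u\cdot\pi\ge\mathrm{OPT}-\varepsilon n$.*

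*Proof.* Choose $L\ge\max\{2,30/\varepsilon\}$. If $k<12L^{4L+1}$, use the third part of Lemma 1. Otherwise apply Lemma 9 for each $t$ and return the best outcome. By Lemma 8, the loss is at most $30n/L$. ∎

**Theorem 11.** *For every fixed $\varepsilon>0$, an $\varepsilon$-popular mixed outcome of a roommate diversity game with single-peaked preferences can be computed in deterministic polynomial time.*

*Proof.* Take $\varepsilon\le1$ rational. For $y\in Q$, the utilities $u^y$ respect the preferences, so they are single-peaked. By Theorem 10 and (1), we can find an outcome $\pi$ with

$$\phi(y,\pi)\le\min_{\pi'}\phi(y,\pi')+2\varepsilon n.$$

If $\phi(y,\pi)\le3\varepsilon n$, we return $\pi$. Otherwise $\phi(y,\pi')\ge\varepsilon n$ for all $\pi'$, and we report this. Lemma 4 gives a $4\varepsilon$-popular mixed outcome. Replace $\varepsilon$ by $\varepsilon/4$. ∎

## 6 Optimality

In this section we show that neither constant in Theorem 7 can be improved unless P = NP. Fix a small rational $\varepsilon>0$.

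### 6.1 Set System

For a multiset $I$ of subsets of $\Omega$ and an element $\omega\in\Omega$, let $\operatorname{cov}_I(\omega)$ count the members of $I$ that contain $\omega$, with multiplicity. Expectations over $\omega$ are uniform, and $0^0=1$. The next lemma adapts [1, 8, 9]. We prove it in the form that we need.

**Lemma 12.** *There is a constant $d$, depending on $\varepsilon$, for which the following problem is NP-hard. We are given an integer $r\ge1/\varepsilon$, a nonempty set $\Omega$, and a family of subsets of size $|\Omega|/r$ such that each element lies in at most $d$ of them. We must distinguish two cases.*

- *YES: some $r$ of the sets partition $\Omega$.*
- *NO: every multiset $I$ of at most $r+1$ of the sets satisfies $\mathbb E_\omega[t^{\operatorname{cov}_I(\omega)}]\ge e^{t-1}-\varepsilon$ for all $t\in[0,1]$.*

*Proof.* Choose $h\ge2$ such that $(1-\frac{1-t}h)^{h+1}\ge e^{t-1}-\varepsilon/3$ for all $t\in[0,1]$. Put $K=3(h+1)/\varepsilon$ and $\gamma=\varepsilon/(3h^2K^2)$. Take an instance from Theorem 2 with $r=|V|\ge\max\{h,1/\varepsilon\}$.

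A *star* is a tuple $(w,v_1,\dots,v_h)$, where $w\in W$ and the $v_i$ are neighbours of $w$, not necessarily distinct. By regularity, each $v_i$ in a uniformly random star is uniform on $V$.

An element of $\Omega$ is a star together with a function $\xi:\Lambda\to[h]$. For $v\in V$ and $\sigma\in\Sigma$, let $S_{v,\sigma}$ contain the elements for which some $i$ satisfies

$$v_i=v\quad\text{and}\quad\xi(P_{vw}(\sigma))=i.$$

These $h$ events are disjoint, and each has probability $1/(rh)$. So $|S_{v,\sigma}|=|\Omega|/r$. Each element lies in at most $d=h|\Sigma|$ sets, and the construction has polynomial size.

Suppose that a labelling satisfies every edge. Then an element lies in $S_{v,\sigma_v}$ exactly when $v=v_{\xi(\alpha_w)}$. These $r$ sets partition $\Omega$.

Now suppose that every labelling satisfies at most $\gamma|E|$ edges, and fix $I$. Let $I_v$ be the multiset of labels $\sigma$ with $S_{v,\sigma}\in I$. For a star, put $\ell=\sum_i|I_{v_i}|$. Then $\mathbb E[\ell]\le h(r+1)/r\le h+1$, so $\Pr[\ell>K]\le\varepsilon/3$.

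Say that positions $i\ne i'$ of a star *collide* if $P_{v_iw}(I_{v_i})$ and $P_{v_{i'}w}(I_{v_{i'}})$ intersect. For fixed $i,i'$, let $b$ be the probability that they collide and $\ell\le K$. Label each $v$ by a random member of $I_v$. Independently, label each $w$ by choosing a random neighbour $v'$ and projecting a random member of $I_{v'}$. Use arbitrary labels when a multiset is empty. This labelling satisfies at least $b|E|/K^2$ edges in expectation, so $b\le K^2\gamma$. A random star therefore has a collision with probability at most $\varepsilon/3+h^2K^2\gamma=2\varepsilon/3$.

Fix a star without collisions. For $\alpha\in\Lambda$, let $m_\alpha$ count the pairs $(i,\sigma)$ with $\sigma\in I_{v_i}$ and $P_{v_iw}(\sigma)=\alpha$, with multiplicity. All these pairs have the same $i$. For random $\xi$ we thus have $\operatorname{cov}_I=\sum_\alpha m_\alpha Z_\alpha$, where the $Z_\alpha$ are independent Bernoulli variables of mean $1/h$. Jensen's inequality gives

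$$\mathbb E_\xi[t^{\operatorname{cov}_I}]=\prod_\alpha\mathbb E\big[(t^{Z_\alpha})^{m_\alpha}\big]\ge\Big(1-\frac{1-t}h\Big)^{\ell}.$$

The right side is at most $1$, and is convex and nonincreasing in $\ell$. Averaging over all stars yields

$$\mathbb E_\omega[t^{\operatorname{cov}_I(\omega)}]\ge\Big(1-\frac{1-t}h\Big)^{h+1}-\frac{2\varepsilon}3\ge e^{t-1}-\varepsilon.\qquad∎$$

### 6.2 Roommate Diversity Game

Take an instance from Lemma 12 and repeat each set $M=\lceil1/\varepsilon\rceil$ times. Let $S_1,\dots,S_m$ be the resulting list. Put

$$\mu=(dM)!\cdot rm,\qquad s=\mu|\Omega|/r+m.$$

The agents are as follows.

| Agents | Colour | Number |
|---|---|---|
| element agents | red | $\mu$ for each $\omega\in\Omega$ |
| filling agents | red | $s$ |
| filling agents | blue | $rm$ |

Then $n=(r+1)s$, which is polynomial in the size of the instance. Since $rm\le s$, there are at most $2s\le2\varepsilon n$ filling agents.

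The set $S_i$ is represented by the fraction $s-i$. Put $J_\omega=\{s-i:\omega\in S_i\}$. We define two preference profiles.

| Profile | Element agents of $\omega$ | Filling agents |
|---|---|---|
| dichotomous | approve exactly $J_\omega$ | approve all fractions |
| strict | rank $J_\omega$ above all other fractions, with each order of $J_\omega$ used by equally many agents | arbitrary strict orders |

The strict profile exists because $|J_\omega|\le dM$, so $|J_\omega|!$ divides $\mu$. The fractions outside $J_\omega$ are put in any strict order.

### 6.3 Predefined Outcomes

Suppose that $C\subseteq[m]$ indexes a partition of $\Omega$. For each $i\in C$, form a room from the $s-m$ element agents of $S_i$, together with $i$ blue and $m-i$ red filling agents. This room has fraction $s-i$. The $r$ rooms use $rm$ filling agents in total, so enough of each colour are available. The remaining $s$ filling agents form one more room.

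We call the result the *cover outcome* $\pi_C$. In the dichotomous profile, every agent approves of its room in $\pi_C$.

### 6.4 Hardness

For an outcome $\pi$, let $I(\pi)$ be the set of indices $i\in[m]$ such that $\pi$ has a room of fraction $s-i$. Write $\operatorname{cov}_\pi(\omega)=|\{i\in I(\pi):\omega\in S_i\}|$. Define

$$H_0(\pi)=\Pr_\omega[\operatorname{cov}_\pi(\omega)=0],\qquad H_1(\pi)=\mathbb E_\omega\Big[\frac1{\operatorname{cov}_\pi(\omega)+1}\Big].$$

Both quantities are computable in polynomial time. Since $|I(\pi)|\le r+1$, the NO condition of Lemma 12 applies to these sets. Setting $t=0$, and integrating over $t\in[0,1]$, shows that in a NO instance every outcome satisfies

$$H_0(\pi)\ge1/e-\varepsilon,\qquad H_1(\pi)\ge1-1/e-\varepsilon. \tag{6}$$

**Lemma 13.** *In a YES instance there is a mixed outcome $p^*$ such that every outcome $\pi$ satisfies*

1. *$\phi(p^*,\pi)\ge(H_0(\pi)-2\varepsilon)n$ in the dichotomous profile;*
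2. *$\phi(p^*,\pi)\ge(2H_1(\pi)-1-6\varepsilon)n$ in the strict profile.*

*Proof.* Fix a partition of $\Omega$ into $r$ of the original sets. Obtain $C$ by choosing one of the $M$ copies of each of these sets uniformly at random. Let $p^*$ be the distribution of $\pi_C$.

In the dichotomous profile, nobody prefers $\pi$ to $\pi_C$. If $\operatorname{cov}_\pi(\omega)=0$, all agents of $\omega$ prefer $\pi_C$. There are at least $(1-2\varepsilon)n$ element agents, which proves the first claim.

For the strict profile, fix $\omega$ and write $b=\operatorname{cov}_\pi(\omega)$. Let $i\in C$ be the index with $\omega\in S_i$. There are two cases.

1. Suppose that $i\notin I(\pi)$. A share $1/(b+1)$ of the agents of $\omega$ rank $s-i$ above the $b$ fractions of $J_\omega$ that occur in $\pi$. These agents rank $s-i$ above every fraction in $\pi$, so they vote for $\pi_C$. The average vote of the agents of $\omega$ is at least $2/(b+1)-1$.
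2. Suppose that $i\in I(\pi)$. This has probability at most $b/M$. It implies $b\ge1$, so the average vote is at least $-1\ge2/(b+1)-2$.

The expected average vote of the agents of $\omega$ is therefore at least $2/(b+1)-1-b/M$. We also have $\mathbb E_\omega[\operatorname{cov}_\pi(\omega)]\le(r+1)/r\le2$. Hence the expected average vote of all element agents is at least $2H_1(\pi)-1-2\varepsilon$. Votes lie in $[-1,1]$, so including the at most $2\varepsilon n$ filling agents lowers the average by at most $4\varepsilon$. ∎

**Theorem 14.** *Unless P = NP, no polynomial-time algorithm computes a $\delta$-popular mixed outcome in either of the following settings.*

1. *The preferences are dichotomous and $\delta\in[0,1/e)$ is fixed. This holds even under the promise that some outcome is approved by all agents.*
2. *The preferences are strict and $\delta\in[0,1-2/e)$ is fixed.*

*Unless NP = RP, no randomised polynomial-time algorithm samples from such a mixed outcome.*

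*Proof.* In the first setting, put $H=H_0$ and $\tau=1/e$. In the second, put $H=H_1$ and $\tau=1-1/e$. Choose $\varepsilon$ so that $\delta$ is at least $10\varepsilon$ below the respective threshold $1/e$ or $1-2/e$.

Let $p$ be a $\delta$-popular mixed outcome in a YES instance. Then $\phi(p^*,p)\le\delta n$. In both settings, Lemma 13 gives

$$\mathbb E_{\pi\sim p}[H(\pi)]\le\tau-2\varepsilon.$$

In a NO instance, every outcome has $H(\pi)\ge\tau-\varepsilon$ by (6).

Fix a rational $\tau'$ strictly between $\tau-2\varepsilon$ and $\tau-\varepsilon$. Run the supposed algorithm within its time bound, and accept if its output contains an outcome $\pi$ with $H(\pi)<\tau'$. This decides the problem of Lemma 12, so P = NP.

For a sampler, apply the same test to its sample. A NO instance is never accepted. By Markov's inequality, a YES instance is accepted with probability at least the positive constant $1-(\tau-2\varepsilon)/\tau'$. Hence NP = RP. ∎

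## 7 Conclusion

Assuming P ≠ NP, the best unpopularity margin that can be guaranteed in polynomial time in the roommate diversity problem is $n/e$ for arbitrary preferences and $(1-2/e)n$ for strict preferences, up to an additive $\varepsilon n$. For single-peaked preferences, the margin $\varepsilon n$ is achievable for every fixed $\varepsilon>0$.

We have not determined whether an exactly popular mixed outcome can be computed in polynomial time for single-peaked preferences. The exponent in our scheme grows quickly with $1/\varepsilon$, and a running time of the form $f(\varepsilon)\,n^{O(1)}$ would already be of interest. Our rounding also relies on all rooms having the same size, so we leave open the corresponding thresholds for anonymous hedonic games and hedonic diversity games.
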